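# Barren plateaus survive arbitrary measurements on linearly many copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barren plateau makes each value of a loss hard to resolve. This leaves open whether a cleverer measurement, with exponentially many outcomes or entangled across copies of the input, could find the minimum anyway. We answer this question for learning from quantum data. Take any $n$-qubit circuit that opens with a layer of general single-qubit gates, and assume only that its loss variance is exponentially small. We prove that, on inputs with a planted global minimum, every adaptive procedure using arbitrary POVMs on up to $cn$ copies at a time needs exponentially many measurements to train. Nothing is assumed about the depth, geometry or design properties of the rest of the circuit. The range of copies is optimal up to a logarithm: for one layer of gates and a global Pauli loss, the cost drops from exponential to polynomial at $\Theta(n\log n)$ jointly measured copies. The hypothesis on the first layer cannot be removed.

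## I. Introduction

Suppose you have just shown that the loss variance of your favorite variational model vanishes exponentially. You will probably conclude that it has a Barren Plateau (BP) and cannot be trained [1–3]. But the variance describes one observable, measured at one parameter setting. Nothing obliges an optimizer to collect its data in that way.

Existing no-go results therefore restrict the optimizer. Some allow only estimates of the loss [4], and others only statistical queries [5]. Aghaei Saem, Tafreshi, Holmes and Thanasilp [6] showed that no post-processing can rescue a Positive Operator-Valued Measure (POVM) with polynomially many outcomes, all of whose probabilities concentrate. They identified two possibilities that their argument leaves open: POVMs with exponentially many outcomes, and entangled POVMs designed for global correlations.

Both possibilities are real. Classical shadows estimate exponentially many fidelities from one data set [7]. Bell measurements on two copies locate a hidden Pauli string exponentially faster than any single-copy strategy [8]. Shadow tomography [9], applied to a grid of parameters, trains any polynomial-size rotation circuit with one joint measurement on polynomially many copies, if running time is ignored. So we ask:

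*Does an exponentially small variance limit what an arbitrary measurement can learn about the minimum, and how large must a measurement be to escape that limit?*

We show that it does, for every circuit that opens with general single-qubit gates. The variance bound alone makes the outcomes of any adaptive sequence of POVMs, each on up to $cn$ copies, indistinguishable from a fixed distribution (Theorem 1). The number of outcomes plays no role. Training therefore fails (Corollary 1), and with a logarithmic loss in the number of copies it also fails on pure inputs (Corollary 2). For the simplest BP we find that the threshold is $\Theta(n\log n)$ copies (Theorem 2).

The closest earlier results come from quantum learning theory. Second moments are known to give lower bounds against single-copy measurements [10, 11]. Exponential lower bounds against multi-copy measurements are known for particular families: coset states of finite groups [12], Haar-random constructions [13, 14], and Weyl–Heisenberg operators [15, 16]. Those proofs use the group structure or the higher moments of the family. Neither is available for an arbitrary circuit, and Bell sampling shows that second moments cannot suffice in general. Our contribution is to show that they do suffice after one layer of continuous rotations.

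## II. Framework

Write $d=2^n$, and let $\tau$ be the trace divided by the dimension.

**The model.** We consider circuits

$$
U(\theta)=W(\theta_W)\bigotimes_{i=1}^n R_z(\theta_{i,3})R_y(\theta_{i,2})R_z(\theta_{i,1}),\tag{1}
$$

where $R_z(\phi)=e^{-i\phi Z/2}$, and likewise for other axes. The $3n$ angles of the first layer are independent and uniform on $[0,2\pi)$. The unitary $W$ is arbitrary, and may have any distribution independent of those angles. Any ensemble that starts with independent Haar-random local gates has this form, since inserting the layer does not change its distribution.

For a traceless observable $H$ with $\|H\|\le1$, the loss on an input state $\rho$ is

$$
\mathcal L_\rho(\theta)=\operatorname{Tr}[\rho\,O_\theta],\qquad O_\theta=U(\theta)^\dagger HU(\theta).
$$

**The data.** The optimizer knows the circuit and the observable, and receives copies of an unknown $\rho$. Something must be unknown, since otherwise unlimited post-processing finds the minimum with no shots at all. We draw hidden parameters $\alpha$ from the same distribution as $\theta$ and use the *planted input*

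$$
\rho_\alpha=\frac{\mathbb 1-\epsilon\,O_\alpha}{d},\qquad 0<\epsilon\le1 .\tag{2}
$$

Its loss is $-\epsilon\,\tau(O_\alpha O_\theta)$, with global minimum $-\epsilon\,\tau(H^2)$ at $\theta=\alpha$. If $H$ is a Pauli string and $\epsilon=1$, the minimum is $-1$, the best value possible. One then prepares $\rho_\alpha$ by running the circuit backwards on a random product eigenstate of $H$. If $H$ is a combination of $L$ Pauli strings with $\|H\|=1$, then $\tau(H^2)\ge1/L$.

**The procedure.** A *$(k,N)$-procedure* runs for $N$ rounds. In each round it receives $k$ fresh copies of $\rho$ and measures them jointly. The POVM may have any finite number of outcomes and may depend on all earlier outcomes. Finally the procedure outputs parameters $\hat\theta$. Computation and classical memory are unlimited.

Any circuits applied to the copies can be absorbed into the POVM. The definition thus includes gradient-based and gradient-free training, natural gradients, sample-based losses, classical shadows, SWAP tests and Bell sampling, with any initialization.

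## III. Exponential concentration for arbitrary POVMs

Our only quantitative assumption is the usual one.

**Definition 1 (Barren plateau).** The model has a BP with rate $\delta\in(0,1]$ if

$$
\beta:=\operatorname{Var}_\theta\big[\langle0^n|O_\theta|0^n\rangle\big]\le e^{-\delta n}.
$$

Below, $c>0$ depends only on $\delta$.

**Theorem 1 (Indistinguishability from the variance, informal).** *Assume a BP. Run any $(k,N)$-procedure with $k\le cn/\epsilon$ and $N\le e^{cn/2}$ on $\rho_\alpha$. With probability exponentially close to one over $\alpha$, the distribution of its full record of outcomes is exponentially close to a distribution that does not depend on $\alpha$.*

**Corollary 1 (No training, informal).** *Under the same conditions, the loss at the output $\hat\theta$ is exponentially close to zero, with probability exponentially close to one.*

For a Pauli observable and $\epsilon=1$, the procedure thus ends at loss $0$ although loss $-1$ is attainable. Taking $\epsilon=cn/k$ shows in addition that any polynomial number of jointly measured copies misses some minima of inverse-polynomial depth.

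The difficulty is not caused by the entropy of the input.

**Corollary 2 (Pure inputs, informal).** *Assume a BP and let $H$ be a Pauli string. Let the input be a Haar-random pure state among those with loss $-1$ at $\alpha$. Then Corollary 1 holds for $k\le cn/\ln(2n)$.*

Appendix B contains the formal statements and proofs. The idea is as follows. A useful POVM must have elements that behave like common eigenvectors of the operators $O_\alpha^{\otimes t}$, for some $t\le k$. Bell states do this for Pauli strings with $t=2$. Assign to each qubit a charge, namely the number of copies in which it is $|1\rangle$. Applying $O_\alpha^{\otimes t}$ shifts the vector of charges by a random amount. We show that a state with bounded charges can be even a weak common eigenvector only if this shift is nearly predictable. We then show that a BP makes the shift unpredictable. Both statements concern the scale $\sqrt t$, so the resulting bound does not depend on $t$.

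The range $k\le cn$ cannot be improved by more than a logarithm.

**Theorem 2 (Threshold for a global loss, informal).** *Take one layer of Haar-random single-qubit gates, $H=Z^{\otimes n}$ and $\epsilon=1$. Training on planted inputs needs $2^{\Omega(n)}$ rounds if $k\le\frac1{64}n\log_2n$. It takes $\operatorname{poly}(n)$ rounds if $k\ge6n\log_2n$.*

The proof is in Appendix C. The upper bound counts shots, and we do not claim that its measurement is efficient to implement.

## IV. Practical guidelines

These results give a test for a proposed remedy that needs no analysis of its POVMs.

1. Check that the circuit has the form (1), and that the input is accessed only through copies.
2. Check that the ordinary loss variance is exponentially small, and that $\tau(H^2)$ is at least inverse-polynomial.
3. Count the copies that the remedy measures jointly.

If the count is $o(n)$, the remedy cannot train on all inputs with polynomially many shots. Any success must rely on a special property of the data.

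*Subtlety regarding the first layer.* Neither of the two obvious weakenings of (1) is possible. If the layer consists of random Clifford gates, with $W=\mathbb 1$ and $H=Z^{\otimes n}$, the variance is $3^{-n}$. Yet Bell sampling finds the planted minimum in $O(n)$ shots [8].

If the rotations are continuous but share one axis, as in the numerical example of Ref. [6], then single copies suffice. Appendix D gives a POVM with $2^{n+1}$ outcomes that learns the whole landscape in $O(n\log n)$ shots, while single-copy POVMs with polynomially many outcomes need exponentially many. For that model, exponentially many outcomes really do remove the shot barrier.

*Subtlety regarding fidelity losses.* For the traceless part of a rank-one projector, $\tau(H^2)$ is exponentially small. The planted minimum is then exponentially shallow, and our results say nothing useful. This is unavoidable, because classical shadows estimate such landscapes with polynomially many shots [7].

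## V. Discussion

For circuits of the form (1) trained on unknown states, we have resolved both possibilities left open in Ref. [6]. Adding outcomes does not remove the exponential cost. Entangling copies does, but only once their number is at least linear in $n$, which means a measurement on $\Omega(n^2)$ qubits. Every exponential variance bound for such a circuit now implies a lower bound against all smaller measurements.

The result has limits. Our constant $c=\delta^2/40000$ is small, so the statement is asymptotic. We do not treat quantum memory carried between rounds, or access to the circuit that prepares the input. For a known input, as in a variational eigensolver, any obstruction must be computational. It also remains open whether the $n\log n$ lower bound of Theorem 2 holds for every BP of the form (1).

## References

[1] J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).

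[2] M. Cerezo et al., Nat. Commun. **12**, 1791 (2021).

[3] M. Larocca et al., Nat. Rev. Phys. **7**, 174 (2025).

[4] A. Arrasmith et al., Quantum **5**, 558 (2021).

[5] E. R. Anschuetz and B. T. Kiani, Nat. Commun. **13**, 7760 (2022).

[6] R. Aghaei Saem, B. Tafreshi, Z. Holmes and S. Thanasilp, *Pitfalls when tackling the exponential concentration of parameterized quantum models*, arXiv:2507.22054.

[7] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[8] H.-Y. Huang, R. Kueng and J. Preskill, Phys. Rev. Lett. **126**, 190505 (2021).

[9] S. Aaronson, *Shadow tomography of quantum states*, STOC 2018.

[10] S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.

[11] S. Chen, W. Gong and Q. Ye, arXiv:2404.19105.

[12] S. Hallgren, C. Moore, M. Rötteler, A. Russell and P. Sen, J. ACM **57**, 34 (2010); see also arXiv:quant-ph/0511148.

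[13] S. Chen, J. Cotler, H.-Y. Huang and J. Li, arXiv:2111.05874.

[14] Q. Ye, Z. Liu and D.-L. Deng, arXiv:2509.24000.

[15] R. King, K. Wan and J. McClean, arXiv:2403.03469.

[16] J. Nöller, V. T. Tran, M. Gachechiladze and R. Kueng, arXiv:2510.08070.

[17] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[18] A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Trans. Inf. Theory **68** (2022).

[19] I. Marvian and R. W. Spekkens, Phys. Rev. A **90**, 062110 (2014).

[20] A. Angrisani et al., arXiv:2409.01706.

[21] B. Beauzamy, E. Bombieri, P. Enflo and H. L. Montgomery, J. Number Theory **36**, 219 (1990).

[22] A. W. Harrow, C. Y.-Y. Lin and A. Montanaro, *Sequential measurements, disturbance and property testing*, SODA 2017.

# Appendix

## A. Hypothesis testing

We write $\mathrm{TV}$ for total variation distance and $|\cdot|$ for the Euclidean norm. Mutual information $I$ and relative entropy $D(\cdot\|\cdot)$ are in nats. We abbreviate $O=O_\alpha$.

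### 1. Many rounds and many copies

The next two reductions are standard; see Refs. [11, 12].

**Lemma 1.** *Suppose every round receives a fresh state $\sigma_\alpha$, or every round receives a fresh state $\sigma$ independent of $\alpha$. If each fixed POVM gives outcome distributions with $\mathbb E_\alpha\mathrm{TV}\le\eta$, then the records of $N$ adaptive rounds satisfy $\mathbb E_\alpha\mathrm{TV}\le N\eta$.*

*Proof.* Let hybrid $r$ supply $\sigma$ in the first $r$ rounds and $\sigma_\alpha$ afterwards. Hybrids $r-1$ and $r$ differ only in round $r$. The history before that round, and hence its POVM, is independent of $\alpha$. Their expected distance is therefore at most $\eta$. Sum over $r$. ∎

Define

$$
\Gamma_t=\sup\sum_yw_y\,\mathbb E_\alpha\big|\langle\psi_y|O^{\otimes t}|\psi_y\rangle\big|^2,
$$

where the supremum is over finite families of unit vectors and weights $w_y\ge0$ with

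$$
\sum_yw_y|\psi_y\rangle\langle\psi_y|=\mathbb 1/d^t.\tag{A1}
$$

**Lemma 2.** *For any POVM $\{M_y\}$, the outcome distributions on $\rho_\alpha^{\otimes k}$ and $\mathbb 1/d^k$ satisfy*

$$
\mathbb E_\alpha\mathrm{TV}\le\frac12\sum_{t=1}^k\binom kt\epsilon^t\sqrt{\Gamma_t}.
$$

*Proof.* The probabilities of $y$ differ by $\sum_{T\ne\emptyset}(-\epsilon)^{|T|}\tau(M_yO^T)$, where $O^T$ applies $O$ to the copies in $T\subseteq[k]$. Fix $T$ of size $t$. The normalized partial traces of the $M_y$ form a POVM on $t$ copies. Split its elements into rank-one terms $d^tw_y|\psi_y\rangle\langle\psi_y|$. The triangle and Cauchy–Schwarz inequalities give $\mathbb E_\alpha\sum_y|\tau(M_yO^T)|\le\sqrt{\Gamma_t}$. ∎

### 2. A step that is nearly independent of both its endpoints

We use the I–MMSE identity [17]. If $J$ is a finitely supported random vector, $\zeta$ is an independent standard Gaussian vector and $T_s=\sqrt s\,J+\zeta$, then

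$$
I(J;T_1)=\frac12\int_0^1\mathbb E\big|J-\mathbb E[J|T_s]\big|^2\,ds .
$$

Analyzing a distribution through such an auxiliary channel is an idea from stochastic localization [18].

**Lemma 3.** *Let $Q,Q'$ be finitely supported random vectors in $\mathbb R^n$ with $\mathbb E|Q|^2,\mathbb E|Q'|^2\le V$. Let $J=Q'-Q$, and suppose $I(J;Q)+I(J;Q')\le2\Lambda$. If $J'$ is an independent copy of $J$, then*

$$
\mathbb E\,e^{-|J-J'|^2/8}\ge e^{-\sqrt{2V\Lambda}}.
$$

*Proof.* Take $\zeta$ independent of $(Q,Q')$. Put $\mu_s=\mathbb E[J|T_s]$ and $\Delta_Q(s)=\mathbb E|\mathbb E[J|T_s,Q]-\mu_s|^2$. This is the decrease in mean square error from also knowing $Q$. Applying the identity with and without conditioning on $Q$ gives

$$
\frac12\int_0^1\Delta_Q(s)\,ds=I(J;T_1)-I(J;T_1|Q)=I(Q;T_1)\le I(Q;J).
$$

The same holds for $Q'$. Next,

$$
\mathbb E|J-\mu_s|^2=\mathbb E\langle J-\mu_s,Q'-Q\rangle\le\sqrt{V\Delta_{Q'}(s)}+\sqrt{V\Delta_Q(s)}.
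$$

Here we conditioned on $(T_s,Q')$ in one term and on $(T_s,Q)$ in the other, and then used Cauchy–Schwarz. Integrating over $s$,

$$
I(J;T_1)\le\tfrac12\sqrt V\Big(\sqrt{2I(J;Q')}+\sqrt{2I(J;Q)}\Big)\le\sqrt{2V\Lambda}.
$$

We finish with the usual comparison of Bhattacharyya overlap and mutual information. Let $\nu$ be the law of $J$, let $\varphi_j$ be the density of $j+\zeta$, and let $\bar\varphi=\sum_j\nu(j)\varphi_j$. Then $\int\sqrt{\varphi_j\varphi_{j'}}=e^{-|j-j'|^2/8}$. Draw $J_1,J_2$ independently from the posterior of $J$ given $T_1$. By Jensen's inequality,

$$
\mathbb E\,e^{-|J-J'|^2/8}=\mathbb E\,\frac{\bar\varphi(T_1)}{\sqrt{\varphi_{J_1}(T_1)\varphi_{J_2}(T_1)}}\ge e^{-I(J;T_1)}.\qquad∎
$$

## B. Indistinguishability from the loss variance

The main estimate is the following. We prove it in Sections B1–B3 and deduce Theorem 1 and its corollaries in Section B4.

**Proposition 1.** *If the model has a BP with rate $\delta$, then $\Gamma_t\le e^{-\delta^2n/10^4}$ for every $t\ge1$.*

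Fix $t$ and put $A=O^{\otimes t}$. For $m\in\mathbb Z^n$, let $\Pi_m$ project onto the basis states in which, for each $i$, qubit $i$ equals $1$ in exactly $m_i$ of the $t$ copies. We split $A$ into its modes of asymmetry [19],

$$
A=\sum_{j\in\mathbb Z^n}A_j,\qquad A_j=\sum_m\Pi_{m+j}A\Pi_m .
$$

For $\phi\in\mathbb R^n$, let $u_\phi|x\rangle=e^{i\phi\cdot x}|x\rangle$ and $R_\phi=u_\phi^{\otimes t}$. Then $R_\phi AR_\phi^\dagger=\sum_je^{i\phi\cdot j}A_j$. This has the same law as $A$, because the angles $\theta_{i,1}$ are uniform. Hence any expression bilinear in $A_{j'}^\dagger$ and $A_j$ has mean zero when $j\ne j'$.

For a unit vector $\psi$, define

$$
p(m)=\|\Pi_m\psi\|^2,\qquad q(j)=\mathbb E\|A_j\psi\|^2,\qquad G(\psi)=\mathbb E|\langle\psi|A|\psi\rangle|^2,
$$

$$
K(\psi)=\ln\sum_mp(m)\,e^{|m-\bar m|^2/t},\qquad \Xi(\psi)=\sum_{j,j'}q(j)q(j')\,e^{-|j-j'|^2/(8t)},
$$

where $\bar m=(t/2,\dots,t/2)$. Thus $K\ge0$ measures the size of the charges, and $\Xi$ measures how predictable their shift is.

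### 1. A large signal forces a predictable shift

**Lemma 4.** *For every unit vector $\psi$ and every $\kappa>0$,*

$$
G(\psi)^{4+1/(2\kappa)}\le\Xi(\psi)\,e^{\kappa K(\psi)}.
$$

*Proof.* We may assume $G>0$. Write $G=e^{-\Lambda}$ with $\Lambda\ge0$. Let $g(j)=\mathbb E|\langle\psi|A_j|\psi\rangle|^2$. Then $G=\sum_jg(j)$ and $g(j)\le q(j)$. Let

$$
\nu(j)=g(j)/G,\qquad b(j)=\sum_m\sqrt{p(m)p(m+j)} .
$$

*(1) Shifts drawn from $\nu$ have large overlap $b$.* Write $\psi=\sum_m\sqrt{p(m)}\,e_m$, with unit vectors $e_m$ in the range of $\Pi_m$. The matrix $a_{m',m}=\langle e_{m'}|A|e_m\rangle$ is a contraction, so its rows and columns have norm at most one. By Cauchy–Schwarz,

$$
|\langle\psi|A_j|\psi\rangle|^2\le b(j)\sum_m\sqrt{p(m)p(m+j)}\,|a_{m+j,m}|^2 .
$$

In particular, $b(j)>0$ on the support of $\nu$. Summing over that support,

$$
\sum_j\frac{g(j)}{b(j)}\le\mathbb E\sum_{m,m'}\frac{p(m)+p(m')}2\,|a_{m',m}|^2\le1 .
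$$

Jensen's inequality now gives $\mathbb E_{J\sim\nu}\ln(1/b(J))\le\Lambda$.

*(2) A coupling.* Draw $J\sim\nu$. Given $J=j$, draw $Q=m$ with probability $\sqrt{p(m)p(m+j)}/b(j)$, and set $Q'=Q+J$. Direct substitution gives

$$
D(P_{Q|J=j}\|p)+D(P_{Q'|J=j}\|p)=2\ln(1/b(j)).
$$

Averaging over $j$,

$$
I(J;Q)+I(J;Q')+D(P_Q\|p)+D(P_{Q'}\|p)\le2\Lambda .
$$

All four terms are nonnegative. The variational inequality $\mathbb E_Pf\le D(P\|p)+\ln\mathbb E_pe^f$ therefore gives $\mathbb E|Q-\bar m|^2/t\le2\Lambda+K$, and likewise for $Q'$.

*(3) Conclusion.* Apply Lemma 3 to $(Q-\bar m)/\sqrt t$ and $(Q'-\bar m)/\sqrt t$. Since $q\ge G\nu$,

$$
\Xi\ge G^2\,\mathbb E\,e^{-|J-J'|^2/(8t)}\ge\exp\Big(-2\Lambda-\sqrt{2\Lambda(2\Lambda+K)}\Big).
$$

Finally, $\sqrt{2\Lambda(2\Lambda+K)}\le2\Lambda+\sqrt{2\Lambda K}\le2\Lambda+\Lambda/(2\kappa)+\kappa K$. ∎

### 2. A barren plateau forces an unpredictable shift

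For an $n$-qubit operator $B$ with $\|B\|\le1$, define

$$
r(j)=\frac1d\sum_{x-x'=j}|\langle x|B|x'\rangle|^2,\qquad z(B)=\sum_jr(j)\,e^{-|j|^2/4}.
$$

Here $x,x'\in\{0,1\}^n$ and $j\in\{0,\pm1\}^n$. The total mass of $r$ is at most one.

**Lemma 5.** *For every $t\ge1$,*

$$
\sum_{j_1,\dots,j_t}r(j_1)\cdots r(j_t)\,e^{-|j_1+\dots+j_t|^2/(8t)}\le z(B)^{1/4}.
$$

*Proof.* Both marginals of the measure $|\langle x|B|x'\rangle|^2/d$ are at most $1/d$ pointwise. So for $v\in\mathbb R^n$, Cauchy–Schwarz gives

$$
\sum_jr(j)e^{v\cdot j}\le\Big(\frac1d\sum_xe^{2v\cdot x}\Big)^{1/2}\Big(\frac1d\sum_{x'}e^{-2v\cdot x'}\Big)^{1/2}=\prod_i\cosh v_i\le e^{|v|^2/2}.
$$

Let $0<\lambda\le1/8$. Concavity gives $\sum_jr(j)e^{-2\lambda|j|^2}\le z^{8\lambda}$. Hence, for any vector $s$,

$$
\sum_jr(j)e^{-\lambda|s+j|^2}\le e^{-\lambda|s|^2}\Big(\sum_jr(j)e^{-4\lambda s\cdot j}\Big)^{1/2}z^{4\lambda}\le e^{-(\lambda-4\lambda^2)|s|^2}z^{4\lambda}.
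$$

Use this to sum out the $t$ variables one at a time, with $\lambda_1=1/(8t)$ and $\lambda_{l+1}=\lambda_l-4\lambda_l^2$. Each step lowers $\lambda$ by at most $1/(16t^2)$, so $\lambda_l\ge1/(16t)$ for $l\le t$. The total exponent of $z\le1$ is $\sum_l4\lambda_l\ge1/4$. ∎

The next lemma is the only place where $\beta$ enters. It uses the familiar link between variance and Pauli weight; see, for example, Ref. [20].

**Lemma 6.** *If $O'$ is an independent copy of $O$, then $\mathbb E\,z(OO')\le\beta^{1/25}$.*

*Proof.* Expand $O=\sum_Pa_PP$ in Pauli strings. Put $\pi_P=\mathbb Ea_P^2$ and $\omega_P=\mathbb E\,\tau(PW^\dagger HW)^2$. Both sequences sum to at most one.

The law of $O$ is invariant under Pauli conjugation. Indeed, up to phases, multiplying the gate on qubit $i$ on the right by $Z$ shifts $\theta_{i,1}$ by $\pi$. Multiplying it by $Y$ negates $\theta_{i,1}$ and shifts $\theta_{i,2}$ by $\pi$. Together with $\tau(O)=0$, this gives $\mathbb Ea_P=0$ and $\mathbb Ea_Pa_{P'}=0$ for $P\ne P'$.

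A uniform rotation about a Pauli axis rotates pairs of coefficients, and replaces the two mean squares in each pair by their average. So $\pi$ arises from $\omega$ by a Markov chain acting independently on each qubit. Each of its three steps fixes the identity and the letter of the axis, and resamples the other two letters uniformly. The letter $Z$ ends as $Z$ with probability $1/2$. The letters $X$ and $Y$ end as $Z$ with probability $1/4$. Writing $\operatorname{wt}$ for Pauli weight,

$$
\beta=\sum_{P\in\{\mathbb 1,Z\}^{\otimes n}}\pi_P\ge\sum_P\omega_P\,4^{-\operatorname{wt}P}.
$$

Let $f(P)\in\{0,1\}^n$ mark the letters $X$ and $Y$ of $P$. For $B=\sum_Pb_PP$ we have $z(B)=\sum_P|b_P|^2e^{-|f(P)|^2/4}$. Since cross terms have mean zero,

$$
\mathbb E\,z(OO')=\sum_{P,P'}\pi_P\pi_{P'}\,e^{-|f(P)-f(P')|^2/4}.
$$

Fix $P'$. On each qubit where the chain for $P$ starts from a non-identity letter, the final bit of $f(P)$ differs from that of $f(P')$ with probability at least $1/4$. These events are independent. Since $\frac34+\frac14e^{-1/4}<0.945<4^{-1/25}$, concavity gives

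$$
\mathbb E\,z(OO')\le\sum_P\omega_P\,4^{-\operatorname{wt}(P)/25}\le\beta^{1/25}.\qquad∎
$$

### 3. Proof of Proposition 1

Fix a family satisfying (A1), and set $\kappa=\delta/100$.

*(1) The average of $\Xi$.* Let $\phi$ have independent centered Gaussian coordinates of variance $1/(4t)$, so that $\mathbb E_\phi e^{i\phi\cdot j}=e^{-|j|^2/(8t)}$. Define

$$
C_\phi=\mathbb E_\alpha\big[AR_\phi AR_\phi^\dagger\big]=\sum_je^{i\phi\cdot j}\,\mathbb E_\alpha\big[A_j^\dagger A_j\big].
$$

Then $\Xi(\psi)=\mathbb E_\phi|\langle\psi|C_\phi|\psi\rangle|^2\le\mathbb E_\phi\|C_\phi\psi\|^2$. Put $B=OO'$, with $O'$ an independent copy of $O$. By (A1) and cyclicity of the trace,

$$
\sum_yw_y\Xi(\psi_y)\le\mathbb E_\phi\,\tau(C_\phi^\dagger C_\phi)=\mathbb E_B\,\mathbb E_\phi\,\tau\big(B^\dagger u_\phi Bu_\phi^\dagger\big)^t .
$$

Now $\tau(B^\dagger u_\phi Bu_\phi^\dagger)=\sum_jr(j)e^{i\phi\cdot j}$, so the average over $\phi$ is exactly the sum in Lemma 5. By Lemmas 5 and 6 and Jensen's inequality,

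$$
\sum_yw_y\Xi(\psi_y)\le\beta^{1/100}\le e^{-\kappa n}.
$$

*(2) The average of $e^K$.* By (A1), the average of the distributions $p$ makes the $m_i$ independent and $\mathrm{Binomial}(t,1/2)$. With $\zeta$ a standard Gaussian and $\cosh x\le e^{x^2/2}$,

$$
\mathbb E\,e^{(m_i-t/2)^2/t}=\mathbb E\,e^{\zeta(m_i-t/2)\sqrt{2/t}}\le\mathbb E\,e^{\zeta^2/4}=\sqrt2 .
$$

Hence $\sum_yw_ye^{K(\psi_y)}\le2^{n/2}$.

*(3) Conclusion.* Put $a=4+1/(2\kappa)$. Since $(1+\kappa)/a\le1$ and $\sum_yw_y=1$, Lemma 4 and Hölder's inequality give

$$
\sum_yw_yG(\psi_y)\le\big(e^{-\kappa n}\big)^{1/a}\big(2^{n/2}\big)^{\kappa/a}=\exp\Big(-\frac{2-\ln2}{1+8\kappa}\,\kappa^2n\Big)\le e^{-\kappa^2n}.
$$

The last step uses $\kappa\le1/100$. ∎

### 4. Formal statements

Let $c=\delta^2/40000$, so that $\sqrt{\Gamma_t}\le e^{-2cn}$.

**Theorem 3 (Formal version of Theorem 1).** *Assume a BP with rate $\delta$. For any $(k,N)$-procedure, let $\mathbb P_\alpha$ and $\mathbb P_{\rm fixed}$ be the laws of its record on the inputs $\rho_\alpha$ and $\mathbb 1/d$. Then*

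$$
\mathbb E_\alpha\mathrm{TV}(\mathbb P_\alpha,\mathbb P_{\rm fixed})\le\frac N2(1+\epsilon)^ke^{-2cn}.
$$

*In particular, if $k\le cn/\epsilon$ and $N\le e^{cn/2}$, the distance is at most $e^{-cn/4}$ with probability at least $1-e^{-cn/4}$.*

*Proof.* Combine Proposition 1 with Lemmas 2 and 1. The last claim is Markov's inequality. ∎

**Corollary 3 (No training, formal).** *Assume a BP with rate $\delta$. The output of any $(k,N)$-procedure satisfies*

$$
\mathbb E\big[\mathcal L_{\rho_\alpha}(\hat\theta)^2\big]\le(N+2)(1+\epsilon)^ke^{-2cn}.
$$

*Proof.* Append two rounds, each measuring $\{(\mathbb 1\pm O_{\hat\theta})/2\}$ on one copy. On input $\rho$, the product of the two signs has mean $\mathbb E\,\mathcal L_\rho(\hat\theta)^2$. This is zero for $\rho=\mathbb 1/d$. The means under the two inputs differ by at most $2\,\mathrm{TV}$. ∎

**Corollary 4 (Pure inputs, formal).** *Assume a BP with rate $\delta$, and let $H$ be a Pauli string. Let $\psi$ be Haar-random in the $-1$ eigenspace of $O_\alpha$, with the same $\psi$ supplied in all rounds. Then any $(k,N)$-procedure satisfies*

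$$
\mathbb E\big[\mathcal L_\psi(\hat\theta)^2\big]\le2(N+2)\,k!\,2^ke^{-2cn}+2k^2(N+2)^2/d .
$$

*Proof.* We first replace $\psi$ by a new sample in each round, as in Refs. [11, 14]. Fix $\alpha$ and let $d'=d/2$. We may refine every POVM to rank one. The probability of a record is then $\prod_{r=1}^N|f_r(\psi)|^2$, for homogeneous polynomials $f_r$ of degree $k$ on the eigenspace.

If $f$ is homogeneous of degree $m$, then

$$
\mathbb E|f(\psi)|^2=\frac{\|f\|^2}{d'(d'+1)\cdots(d'+m-1)},
$$

where $\|f\|$ is the $L^2$ norm for the standard complex Gaussian measure. Bombieri's inequality [21] states that $\|fg\|\ge\|f\|\|g\|$ for homogeneous $f,g$. Therefore

$$
\mathbb E\prod_r|f_r(\psi)|^2\ge\prod_{l<kN}\Big(1+\frac l{d'}\Big)^{-1}\prod_r\mathbb E|f_r(\psi)|^2\ge\Big(1-\frac{(kN)^2}d\Big)\prod_r\mathbb E|f_r(\psi)|^2 .
$$

So resampling changes the law of the record by at most $(kN)^2/d$ in total variation.

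After resampling, each round receives $\rho_\alpha^{\otimes k}$, with $\epsilon=1$, postselected on the symmetric subspace. This postselection has probability at least $1/k!$. Compare it with $\mathbb 1/d^k$ under the same postselection. Conditioning multiplies total variation by at most $2k!$. By Lemma 2 and Proposition 1, each round then contributes at most $k!\,2^ke^{-2cn}$. Apply Lemma 1, and append two rounds as in Corollary 3. Under the comparison state their signs are independent and unbiased. ∎

For $k\le cn/\ln(2n)$ we have $k!\,2^k\le e^{cn}$, which gives Corollary 2.

## C. The threshold for a global loss

Here $O_v=\bigotimes_i(v_i\cdot\vec\sigma)$ for unit vectors $v_i\in\mathbb R^3$. The input is $\rho_{v^*}=(\mathbb 1-O_{v^*})/d$, with the $v_i^*$ independent and uniform. The loss is $\mathcal L(v)=-\prod_iv_i\cdot v_i^*$.

**Theorem 4 (Formal version of Theorem 2).** *The following hold for all sufficiently large $n$.*

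*(a) If $k\le\frac1{64}n\log_2n$, every $(k,N)$-procedure has $\mathbb E\,\mathcal L(\hat v)^2\le(N+2)\,2^{-n/17}$.*

*(b) If $k=\lceil6n\log_2n\rceil$, some $(k,\operatorname{poly}(n))$-procedure achieves $\mathcal L(\hat v)\le-1+1/n$ with probability at least $0.99$, for every $v^*$.*

*Proof of (a).* We use a character argument in the spirit of Ref. [12] to show that $\Gamma_t\le(t+1)^{-n/8}$.

Decompose the $t$ qubits at each site into irreducible representations of $SU(2)$. This splits the whole space into orthogonal blocks $\bigotimes_i\mathbb C^{D_i}$. Up to a phase, $O_v^{\otimes t}$ rotates each site by $\pi$ about $v_i$, so it preserves every block.

Let $\xi$ be a unit vector in one block. Decompose $|\xi\rangle\langle\xi|=\sum_\ell\xi_\ell$ under conjugation, with spins $0\le\ell_i<D_i$ and dimensions $d_\ell=\prod_i(2\ell_i+1)$. The spin-$\ell_i$ character of a rotation by $\pi$ is $(-1)^{\ell_i}$. By Schur's lemma, the averaged conjugation acts on component $\ell$ as $\pm1/d_\ell$. Thus

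$$
G(\xi)\le\sum_\ell\|\xi_\ell\|_2^2/d_\ell .
$$

If $\{T_a\}$ is an orthonormal basis of component $\ell$, Schur's lemma also gives $\sum_aT_a^\dagger T_a=(d_\ell/\prod_iD_i)\mathbb 1$. Hence $\|\xi_\ell\|_2^2=\sum_a|\langle\xi|T_a|\xi\rangle|^2\le d_\ell/\prod_iD_i$. Use this on one factor $\|\xi_\ell\|_2$, and then apply Cauchy–Schwarz with $\sum_\ell\|\xi_\ell\|_2^2=1$:

$$
G(\xi)\le\prod_i\Big(\frac1{D_i}\sum_{\ell=0}^{D_i-1}\frac1{2\ell+1}\Big)^{1/2}\le\prod_iD_i^{-1/4}.
$$

The last step uses $1/(2\ell+1)\le\sqrt{\ell+1}-\sqrt\ell$.

For a general $\psi$, convexity bounds $G(\psi)$ by the average of these bounds, weighted by the squared norms of its components. Under (A1), each block receives weight proportional to its dimension, so the $D_i$ are independent. The mean of $1/D_i$ is the number of irreducible summands divided by $2^t$. This equals $\binom t{\lfloor t/2\rfloor}2^{-t}\le(t+1)^{-1/2}$. Jensen's inequality gives $\Gamma_t\le(t+1)^{-n/8}$.

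Split the sum in Lemma 2 at $t=\sqrt n$. For large $n$,

$$
\sum_{t=1}^k\binom kt\sqrt{\Gamma_t}\le(k+1)^{\sqrt n}\,2^{-n/16}+2^kn^{-n/32}\le2^{-n/17}.
$$

Conclude with Lemma 1 and the argument of Corollary 3. ∎

*Proof of (b).* We use a continuous version of the quantum OR test [22]. Let $\Pi_v=((\mathbb 1-O_v)/2)^{\otimes k}$. Fix a site $i$ and a unit vector $u$. Let $S_u$ be the average of $\Pi_v$ with $v_i=u$ and the other directions uniform.

*(1) A test for one direction.* For any vector $\xi$, the coordinates of $\Pi_v\xi$ are polynomials of degree at most $k$ in each direction. On $(S^2)^{n-1}$, such functions form a rotation-invariant space of dimension at most $M=(k+1)^{2n}$. Its reproducing kernel is constant on the diagonal, so each such function obeys $|f(v)|^2\le M\,\mathbb E|f|^2$. Summing over coordinates gives $\Pi_v\le MS_u$ whenever $v_i=u$.

Define the POVM element $E_u=9MS_u(\mathbb 1+9MS_u)^{-1}$. Since $x/(1+x)$ is operator monotone,

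$$
0.9\,\Pi_v\le E_u\le9MS_u\qquad(v_i=u).
$$

By rotation covariance, $\operatorname{Tr}[E_u\rho_{v^*}^{\otimes k}]$ is a known function $F$ of the angle between $u$ and $v_i^*$. It is $k$-Lipschitz. It extends to an even $\pi$-periodic function, because negating $v_i^*$ and one other direction leaves the input unchanged. The lower bound on $E_u$ gives $F(0)\ge0.9$. Also,

$$
\operatorname{Tr}[\Pi_v\rho_{v^*}^{\otimes k}]=\Big(\frac{1+\prod_lv_l\cdot v_l^*}2\Big)^k.
$$

So the upper bound gives $F\le9M(3/4)^k\le0.1$ on $[\pi/3,2\pi/3]$ for large $n$, since $6\log_2(4/3)>2$.

*(2) Locating the direction.* Let $\eta=1/(11n)$. Estimate the acceptance probability to within $\eta$ at every point $u$ of an $(\eta/k)$-net of the sphere. Doing so for all sites, with total failure probability at most $0.005$, takes $\operatorname{poly}(n)$ rounds. Choose any $\hat v_i$ whose predicted probabilities are within $\eta$ of all the estimates. The predictions of $\hat v_i$ and $v_i^*$ then differ by at most $4\eta$ for every $u$.

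Let $\Delta\le\pi/2$ be the angle between the lines they span, and suppose $\Delta>0$. Taking $u$ on their common great circle gives $|F(\gamma+\Delta)-F(\gamma)|\le4\eta$ for all $\gamma$. Some multiple of $\Delta$ lies in $[\pi/3,2\pi/3]$. Hence $0.8\le4\eta\cdot2\pi/(3\Delta)$, and so $\Delta\le1/n$.

Consequently $|\mathcal L(\hat v)|\ge\cos^n(1/n)\ge1-1/n$. A constant number of further shots determines the sign, and negating $\hat v_1$ corrects it if necessary. ∎

## D. A counterexample with a single rotation axis

**Proposition 2.** *Let $U(\theta)=\bigotimes_iR_x(\theta_i)$ with uniform angles and $H=Z^{\otimes n}$, so that $\beta=2^{-n}$.*

*(a) On planted inputs, $N$ adaptive single-copy POVMs with at most $m$ outcomes each have $\mathbb E_\alpha\mathrm{TV}(\mathbb P_\alpha,\mathbb P_{\rm fixed})\le\frac N2\sqrt{m\,2^{-n}}$.*

*(b) One fixed single-copy POVM with $2^{n+1}$ outcomes estimates $\mathcal L_\rho(\theta)$ to within $\eta$ for all $\theta$ at once. For every $\rho$, it succeeds with probability $0.99$ using $O(n\eta^{-2}\log(n/\eta))$ shots.*

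*Proof.* (a) The Pauli coefficients of $O_\alpha$ are uncorrelated and have mean square at most $2^{-n}$. Thus $\mathbb E\,\tau(M_yO_\alpha)^2\le2^{-n}\tau(M_y^2)\le2^{-n}\tau(M_y)$. Sum the square roots using Cauchy–Schwarz, and apply Lemma 1.

(b) Let $|x\rangle$ denote the product eigenbasis of $X$, and $\bar x$ the complement of $x$. Each $O_\theta$ preserves the span of $|x\rangle$ and $|\bar x\rangle$. It acts there as $\cos\gamma\,\sigma_x+\sin\gamma\,\sigma_y$ for some angle $\gamma$.

For $x_1=0$ and $a\in\{0,1,2,3\}$, put $|e_{x,a}\rangle=(|x\rangle+i^a|\bar x\rangle)/\sqrt2$. The operators $M_{x,a}=\frac12|e_{x,a}\rangle\langle e_{x,a}|$ form a POVM. Checking each two-dimensional block gives

$$
O_\theta=\sum_{x,a}2\langle e_{x,a}|O_\theta|e_{x,a}\rangle\,M_{x,a}.
$$

So each outcome gives an unbiased estimate of $\mathcal L_\rho(\theta)$ for every $\theta$. This estimate lies in $[-2,2]$ and is $2$-Lipschitz in the $\ell_1$ norm of $\theta$. Hoeffding's inequality at accuracy $\eta/2$ and a union bound over a grid of spacing $\eta/(8n)$ complete the proof. ∎
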